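# The Cost of Independent Atoms in the Nested Dirichlet Process

Claude

*Autonomous unpublished manuscript*

When many centers each contribute a few subjects, information is borrowed by learning how outcome distributions vary across centers. This article determines how fast the nested Dirichlet process (NDP) does this. We consider $J$ centers of fixed size $n\ge4$, whose densities are drawn from an arbitrary law on a ball of $s$-Hölder densities on $[0,1]^d$ bounded away from zero. For normal kernels and a baseline density that decays at most polynomially at small scales, the worst-case average predictive regret of the NDP is $J^{-2s/(2s+d^*)}$ up to logarithms, where
$$d^*=d\max\Big\{1,\ \frac{2s}{2s+d}+\frac{2s}{4s+d}\Big\}.$$
This is the minimax rate exactly when $s\le(1+\sqrt5)d/4$. The lower bound holds for any kernel and any law of the weights, provided that, given a regular finite-dimensional hyperparameter, the atoms are iid and independent of the weights. An NDP with an exponentially tilted baseline attains the minimax rate for every $s$, up to logarithms, and keeps the same prior on clusters of centers.

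KEY WORDS: Borrowing of information; Hierarchical model; Kullback–Leibler risk; Minimax rate; Nonparametric Bayes; Truncated moment problem.

## 1. INTRODUCTION

The NDP of Rodríguez, Dunson, and Gelfand (2008) is a standard prior for data collected in several centers. It treats the center distributions as a sample from a discrete random law $Q$, whose atoms are independent Dirichlet process (DP) mixtures. Centers assigned to one atom are pooled, and different atoms share nothing except the baseline.

This last feature has been questioned from the start. In the discussion of that article, James proposed linking the atoms through a hierarchical DP, and the rejoinder noted that dependent atoms would be more parsimonious. Camerlenghi, Dunson, Lijoi, Prünster, and Rodríguez (2019) showed that two centers cannot share a mixture component under the NDP unless their distributions coincide. Models that permit such sharing include those of Beraha, Guglielmi, and Quintana (2021) and Denti, Camerlenghi, Guindani, and Mira (2023). These works explain what independent atoms cannot express. They do not say whether independence slows learning, or by how much.

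Rates are known in related settings. Nguyen (2016) studied borrowing when the centers are truly drawn from a DP. Wei and Nguyen (2022) treated finitely many types of centers within a parametric family; see Nguyen and Wei (2026) for a survey. Ignatiadis and Kankanala (2026) obtained regret bounds for DP priors in the normal means problem. Mixtures of products of smooth densities were analyzed by Vandermeulen and Ledent (2021), Vandermeulen (2023), and Chhor, Klopp, and Tsybakov (2024), with non-Bayesian estimators. We know of no earlier sharp rate for the NDP when both the center densities and their law are nonparametric.

We find this rate, show that no prior with independent atoms improves its exponent, and construct a nested prior that does. The answer is not apparent in advance. With a fixed number of types, describing a common feature once for each type costs only a constant factor. With many types, a model need not reproduce them all, because centers of size $n$ reveal only $n$ moments of $Q$. The real question is how cheaply these moments can be matched by a positive measure whose atoms are paid for separately.

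Section 2 reviews the model and defines the criterion. Section 3 gives the upper and lower bounds, and Section 4 the modified prior. Section 5 evaluates the exponents, and Section 6 discusses limitations. Proofs are in the Appendixes.

## 2. THE NESTED DIRICHLET PROCESS

Let $H$ be a distribution for $(\mu,\sigma)\in\mathbb R^d\times(0,\infty)^d$. Write $\Pi_0$ for the law of the random density
$$g(y)=\int\prod_{i=1}^d \mathsf N(y_i\mid\mu_i,\sigma_i^2)\,G(d\mu,d\sigma),\qquad G\sim\mathsf{DP}(\beta H).$$
The NDP mixture of normals takes $Q\sim\mathsf{DP}(\alpha\Pi_0)$. Equivalently, $Q=\sum_k\pi_k\delta_{g_k}$, with stick-breaking weights and atoms drawn independently from $\Pi_0$. Given $Q$, the data vectors of the $J$ centers are independent with density
$$p_Q(y_1,\dots,y_n)=\int g(y_1)\cdots g(y_n)\,Q(dg).$$

Fix $s>0$ and $0<b<1<B$. Let $\mathcal F$ be the set of densities on $\mathcal X=[0,1]^d$ that are at least $b$ and have $C^s$ Hölder norm at most $B$. The true law $Q_0$ of the center densities is any probability measure on $\mathcal F$. The *regret* of a prior $\Pi$ for $Q$ is
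$$R_J(\Pi)=\sup_{Q_0}\frac1J\,\mathrm{KL}\Big(p_{Q_0}^{\otimes J}\,\Big\|\int p_Q^{\otimes J}\,\Pi(dQ)\Big).\tag{1}$$

To interpret (1), predict the subjects one at a time, using all earlier centers and the earlier subjects of the current center. An oracle who knows $Q_0$ combines these sources optimally. By the chain rule, (1) is the worst-case expected excess log loss per center of the Bayesian predictions over those of the oracle.

Taking $Q_0$ to be a point mass gives ordinary density estimation. Hence every prior satisfies
$$R_J(\Pi)\ge cJ^{-2s/(2s+d)}\tag{2}$$
(Yang and Barron 1999). Throughout, $n$ is fixed and $J$ is large. The positive constants $c,C$ may change from line to line. They may depend on $n,d,s,b,B$ and the prior, but not on $J$ or $Q_0$.

## 3. THE RATE OF BORROWING

### 3.1 Definitions and Main Results

Define the effective dimension
$$d^*=d\max\Big\{1,\ \frac{2s}{2s+d}+\frac{2s}{4s+d}\Big\}.$$

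**Theorem 1.** *Suppose that, for some $A\ge0$, $H$ has a density that is at least $c(\sigma_1\cdots\sigma_d)^A$ on $[-3,4]^d\times(0,2]^d$. For all $\alpha,\beta>0$, $n\ge1$, and $s>0$, the NDP mixture of normals satisfies*
$$R_J(\Pi)\le C(\log J)^C\,J^{-2s/(2s+d^*)}.$$

The condition holds, for example, for independent normal means and gamma or half-normal scales. The prior does not use $s$. Although $p_{Q_0}$ is a density in $nd$ dimensions, $d^*$ is always less than $3d/2$.

**Definition 1.** A prior has *independent atoms* if $Q=\sum_k\pi_k\delta_{g_k}$ and there is a random hyperparameter $\eta$, of fixed finite dimension, with the following properties.

(a) Given $\eta$, the $g_k$ are iid random densities on $\mathbb R^d$ with law $\Pi_\eta$, independent of the weights.

(b) $\mathbb P(|\eta|>u)\le C\exp(-u^c)$ for all $u>0$.

(c) Draws $g\sim\Pi_\eta$ and $g'\sim\Pi_{\eta'}$ can be coupled so that $\mathbb E\|g-g'\|_1\le C(1+|\eta|+|\eta'|)^C|\eta-\eta'|$.

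When $\eta$ is constant, (b) and (c) are vacuous and the law of an atom is arbitrary. The law of the weights is always arbitrary. The definition therefore includes the NDP with any kernel and baseline, nested Pitman–Yor processes, and finite mixtures with a prior on the number of types.

It also includes gamma priors on $\alpha$ and $\beta$. The first affects only the weights. For the second, represent the mass left after $k$ inner sticks as $e^{-\Gamma_k/\beta}$, with $(\Gamma_k)$ a unit Poisson process. Then $\mathbb E\sum_k|\partial_\beta e^{-\Gamma_k/\beta}|=1$, which gives (c).

**Theorem 2.** *Let $n\ge4$ and $s>0$. Every prior with independent atoms satisfies*
$$R_J(\Pi)\ge c\,J^{-2s/(2s+d^*)}.$$

We have $d^*>d$ exactly when $4s^2-2sd-d^2>0$. Theorem 3 below shows that (2) is attainable up to logarithms. This gives the following conclusion.

**Corollary 1.** *Let $n\ge4$, and let $H$ be as in Theorem 1. Up to logarithms, the NDP has the best regret rate among priors with independent atoms. It has the minimax rate, up to logarithms, if and only if $s\le(1+\sqrt5)d/4$.*

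### 3.2 Interpreting the Effective Dimension

The following account is informal. To approximate $p_{Q_0}$ within $\epsilon$, a discrete $Q$ may need
$$K=\epsilon^{-2d/(2s+d)}$$
atoms. Fourth moments can force this many. They determine the means of squared quadratic functionals, and so can confine the atoms to a neighborhood of a finite set.

Now suppose that all centers share a fine pattern. Second moments force nearly every atom to reproduce its first
$$P=\epsilon^{-2d/(4s+d)}$$
coefficients. Finer coefficients need only be right on average, so each can be carried, amplified, by a small fraction of the atoms.

Independent atoms thus pay for $KP$ coefficients, in addition to the $\epsilon^{-d/s}$ needed for a single density. The larger of these two numbers is $\epsilon^{-d^*/s}$.

### 3.3 Comparing the Bounds With Other Results

Lower bounds for particular priors, such as those of Castillo (2008), usually reflect a mismatch between the smoothness of the prior and that of the truth. Theorem 2 holds even when the law of an atom is tailored to $\mathcal F$. Its least favorable $Q_0$ has finite support, so the loss occurs when centers really do form exact clusters.

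Zero sets of sums of squares are known to force many atoms in exact moment problems (di Dio and Kummer 2021). Appendix C develops a version that is stable at the level of statistical error. Appendix A shows that it is tight, using a rounding principle of Bansal (2019).

## 4. A TILTED BASELINE MEASURE

Theorem 2 shows that regular parametric hyperpriors cannot remove the loss. A nonparametric one can.

Let $U=U_{r,T}$ be the finite-dimensional space of piecewise polynomials on $\mathcal X^n$ defined in Appendix A, with degree $r$ and resolution $T$. Extend its elements by zero to $\mathbb R^{nd}$. For a square-integrable density $g$, let $t(g)$ be the $L^2$ projection of $g^{\otimes n}$ onto $U$, and put $\Delta(g)=\|g^{\otimes n}-t(g)\|_2$.

Draw $r,T,\lambda$ independently from the positive integers, with probabilities proportional to $k^{-2}$. Draw $\theta\in U$ with independent standard Cauchy coordinates in the product basis of Appendix A. Then set
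$$\Pi_\theta(dg)\propto\exp\{\langle\theta,t(g)\rangle-\lambda\Delta(g)\}\,\Pi_0(dg),\qquad Q\sim\mathsf{DP}\Big(\alpha\,\frac{\Pi_0+\Pi_\theta}2\Big).\tag{3}$$
Centers are assigned to atoms by the same Pólya urn as before. The parameter $\theta$ allows features common to the atoms to be learned once.

**Theorem 3.** *Suppose that $\int(\sigma_1\cdots\sigma_d)^{-1/2}dH<\infty$ and that, for some $A$, $H$ has a density that is at least $c\exp\{-C(\min_i\sigma_i)^{-A}\}$ on $[-3,4]^d\times(0,2]^d$. For all $n\ge1$ and $s>0$, the prior (3) satisfies*
$$R_J(\Pi)\le C(\log J)^C\,J^{-2s/(2s+d)}.$$

This prior depends on $n$, but not on $J,s,b$, or $B$. For $d=1$, the conditions hold for the normal inverse-gamma baseline of Rodríguez et al. (2008).

## 5. ILLUSTRATIONS

Table 1 gives the exponents for a scalar outcome. The loss already appears for Lipschitz densities. It is polynomial in $J$, but its exponent is small. As $s\to\infty$, the NDP behaves like an optimal method in dimension $3d/2$.

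*Table 1. Exponent $a$ in the regret $J^{-a}$, up to logarithms, for $d=1$ and $n\ge4$*

| $s$ | $d^*$ | NDP of Theorem 1 | Tilted NDP (minimax) |
|---|---|---|---|
| 1/2 | 1 | .500 | .500 |
| 1 | 16/15 | .652 | .667 |
| 2 | 56/45 | .763 | .800 |
| 4 | 208/153 | .855 | .889 |

## 6. DISCUSSION

In the setting of Section 2, with at least four subjects per center, independence of the atoms costs at most logarithmic factors for rough densities and an explicit power of $J$ for smooth ones. Changing the kernel or the weights cannot remove that power.

These are worst-case statements about average predictive loss. The least favorable $Q_0$ depends on $J$ and on the prior, and the constants depend on $n$. We have not matched the logarithmic factors, or determined the exponent for $n=2,3$ above the threshold. The inverse-gamma prior for scales is covered by Theorems 2 and 3, but not by Theorem 1.

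The prior (3) involves a normalizing constant with no closed form, and we do not propose a sampler for it. Common-atoms and hierarchical versions of the NDP are easier to fit and fall outside Definition 1. Whether they attain the minimax rate remains open.

## APPENDIX A: APPROXIMATION BY SPARSE ATOMS

Put $\gamma=s/d$ and
$$\kappa=\frac{d^*}s=\max\Big\{\frac1\gamma,\ \frac2{2\gamma+1}+\frac2{4\gamma+1}\Big\},\qquad N_l=2^{ld},\qquad\rho_l=2^{-ls}.$$
The notation $\tilde O$ hides powers of $\log(1/\epsilon)$ or of $\log J$.

Let $V_l$ consist of the functions that are polynomials of degree at most $r$ in each coordinate on every dyadic cube of side $2^{-l}$. Let $S_l$ be the orthogonal projection onto $V_l$. Choose an orthonormal basis $(\psi_i)$ whose elements of level 0 span $V_0$ and whose elements of level $l\ge1$ span $V_l\ominus V_{l-1}$. The latter have mean zero, and each can be supported on one cube of level $l-1$ (Alpert 1993). There are $O(N_l)$ elements of level $l$.

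Fix $r\ge s$. For $f\in\mathcal F$ and indices $i$ of level $l$, Taylor's theorem and scaling give
$$\|f-S_lf\|_\infty\le C\rho_l,\qquad|\langle f,\psi_i\rangle|\le C\rho_lN_l^{-1/2},\qquad\Big\|\sum_ic_i\psi_i\Big\|_\infty\le CN_l^{1/2}\max_i|c_i|.\tag{A.1}$$

For $q\le n$, let $U_T^q$ be spanned by the products of $q$ basis functions whose levels sum to at most $T$. This is a hyperbolic cross (Dũng, Temlyakov, and Ullrich 2018), and $U_{r,T}=U_T^n$. Summing over levels gives
$$\dim U_T^q\le C(1+T)^qN_T,\qquad\operatorname{dist}(f^{\otimes q},U_T^q)\le C(1+T)^q\rho_T.\tag{A.2}$$
The second bound holds for every $f\in\mathcal F$ and for its projections $S_lf$.

The next lemma is a form of the sub-isotropic rounding of Bansal (2019). We include a proof.

**Lemma A.1.** *Let $x\in[0,1]^N$, and let $\Lambda$ be a linear map of rank at most $m$. There is a random $X\in[0,1]^N$ with $\Lambda X=\Lambda x$, with at most $2m$ coordinates outside $\{0,1\}$, and with $\mathbb EX=x$ and $\operatorname{Cov}(X)\preceq2\operatorname{diag}(x)$.*

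*Proof.* Fix a positive definite matrix $A$ and start at $x$. Suppose that the set $F$ of fractional coordinates has more than $2m$ elements. The vectors supported on $F$ and annihilated by $\Lambda$ form a space of dimension greater than $|F|/2$. In the coordinates $A_{ii}^{1/2}v_i$, the form $v'Av$ has trace $|F|$ on $\mathbb R^F$. The space therefore contains $v\ne0$ with $v'Av\le2\sum_iA_{ii}v_i^2$.

Move along $v$ or $-v$ until a new coordinate reaches $\{0,1\}$, choosing the direction so that the step has mean zero. After at most $N$ steps, at most $2m$ coordinates are fractional. Orthogonality of martingale increments gives
$$\operatorname{tr}\{A\operatorname{Cov}(X)\}\le2\sum_iA_{ii}\operatorname{Var}(X_i)\le2\sum_iA_{ii}x_i.$$

Consider all random vectors with the required properties other than the covariance bound. Their covariance matrices form a compact convex set. If this set missed $\{\Sigma:\Sigma\preceq2\operatorname{diag}(x)\}$, some positive semidefinite $A$ would separate the two strictly. So would a nearby positive definite $A$, contradicting the last display. ∎

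**Lemma A.2.** *Let $\Phi:\mathcal F\to L^2(\mathcal X^n)$ be bounded and measurable, with values within $\tau>0$ of $U_T^n$. There are at most $N_T+2(\dim U_T^n+1)$ points $f_k\in\mathcal F$ and probability weights $w_k\le1/N_T$ such that*
$$\Big\|\int\Phi\,dQ_0-\sum_kw_k\Phi(f_k)\Big\|_2\le2\tau N_T^{-1/2}.$$

*Proof.* By the law of large numbers, at the cost of an arbitrarily small error we may take $Q_0$ to be uniform on $N\ge N_T$ points, possibly repeated. Apply Lemma A.1 with $x_k=N_T/N$, preserving $\sum_kX_k$ and the projection of $\sum_kX_k\Phi(f_k)$ onto $U_T^n$. Put $w_k=X_k/N_T$. The expected squared error is at most $2\tau^2/N_T$. ∎

**Theorem A.1.** *Let $\epsilon=\rho_L$ with $L$ large. For every $Q_0$ there are probability weights $w_k$ and densities $g_k\in V_L$, with $b/2\le g_k\le C$, such that*
$$\Big\|p_{Q_0}-\sum_kw_kg_k^{\otimes n}\Big\|_2=\tilde O(\epsilon).$$
*The total number of nonzero coefficients of all the $g_k$ is $\tilde O(\epsilon^{-\kappa})$.*

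*Proof for $\gamma\ge1/2$.* Apply Lemma A.2 to $\Phi(f)=f^{\otimes n}$ with $K=N_T\asymp\epsilon^{-2/(2\gamma+1)}$, and replace each point by its projection onto $V_L$. This gives $K'=\tilde O(K)$ densities $f_k=\sum_ic_{ik}\psi_i\ge3b/4$, with weights $w_k\le1/K$ and error $\tilde O(\epsilon)$.

We now delete most of the coefficients. For a large constant $A$, define
$$\phi_l=\min\Big[1,\ \max\Big\{\frac{\rho_l^2}{\epsilon\sqrt{\min(N_l,K)}},\ \frac1K,\ AL\rho_l\Big\}\Big].$$
Levels with $\phi_l=1$, which include level 0, are left unchanged. At the other levels $l\le L$, the quantity $v_l=\rho_l^2/\phi_l$ satisfies
$$v_l\le\epsilon\sqrt{\min(N_l,K)},\qquad v_l\le K\rho_l^2,\qquad\rho_l/\phi_l\le1/(AL).\tag{A.3}$$

For each index $i$ at such a level, independently, draw $(X_{ik})_{k\le K'}$ from Lemma A.1 with $x_k=\phi_l$. Preserve $\sum_kX_{ik}$, $\sum_kw_kX_{ik}$, and the projection of
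$$\sum_kw_kX_{ik}c_{ik}f_k^{\otimes(n-1)}$$
onto $U_{L-l}^{n-1}$. These are $\tilde O(N_L/N_l)$ constraints. Set
$$e_{ik}=c_{ik}(X_{ik}/\phi_l-1),\qquad e_k=\sum_ie_{ik}\psi_i,\qquad g_k=f_k+e_k.$$
By (A.1) and (A.3), $\|e_k\|_\infty\le C/A\le b/4$. Also $\int e_k=0$, so $g_k$ is a density with the required bounds. The vectors $e_{i\cdot}=(e_{ik})_k$ are independent and centered, and
$$\operatorname{Cov}(e_{i\cdot})\preceq C\frac{v_l}{N_l}I,\qquad\sum_kw_ke_{ik}^2\le C\frac{v_l}{N_l}.\tag{A.4}$$
The second bound uses $X_{ik}^2\le X_{ik}$ and $\sum_kw_kX_{ik}=\phi_l$.

Expand $\sum_kw_k(g_k^{\otimes n}-f_k^{\otimes n})$ according to the positions occupied by $e_k$, and expand each $e_k$ in the basis. There are three kinds of terms.

*One factor $e_k$.* For each $i$, the preserved projection cancels. By (A.2), the remaining part of $f_k^{\otimes(n-1)}$ has norm $\tilde O(\epsilon/\rho_l)$. Since $\sum_kw_k^2\le1/K$, the expected squared norm is at most
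$$\sum_l\frac{v_l}K\,\tilde O(\epsilon^2/\rho_l^2)=\tilde O(\epsilon^2).$$

*Several factors $e_k$, with distinct basis indices.* Suppose that there are $q\ge2$ such factors. The covariance matrix of $(e_{i_1k}\cdots e_{i_qk})_k$ is the entrywise product of $q$ matrices from (A.4). Its operator norm is at most the product of their norms. Summing over indices bounds the expected squared norm by $C(\sum_lv_l)^q/K$. By (A.3), $\sum_lv_l\le\min(C,L\epsilon\sqrt K)$, so this is $\tilde O(\epsilon^2)$.

*Several factors $e_k$, with a repeated basis index.* Fix two positions carrying the same index. All other factors have bounded $L^2$ norm. The squared norm of these terms is therefore at most
$$C\sum_i\Big(\sum_kw_ke_{ik}^2\Big)^2\le C\sum_lv_l^2/N_l=\tilde O(\epsilon^2).$$

Hence some realization has error $\tilde O(\epsilon)$. Each modified index $i$ survives in at most $K'\phi_l+\tilde O(N_L/N_l)$ atoms. The total number of coefficients is thus $\sum_{l\le L}\tilde O(KN_l\phi_l+N_L)$.

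Put $P=\epsilon^{-2/(4\gamma+1)}\le K$. The function $N\mapsto N^{1-2\gamma}/\{\epsilon\sqrt{\min(N,K)}\}$ is nonincreasing and equals $P$ at $N=P$. Since $\phi_l\le1$, the first term in the definition of $\phi_l$ contributes at most $KP$ to $KN_l\phi_l$. The second contributes at most $N_L$. The third contributes $\tilde O(KN_l^{1-\gamma})=\tilde O(K+K\epsilon N_L)$, and $K\epsilon\le C$. The total is $\tilde O(KP+N_L)=\tilde O(\epsilon^{-\kappa})$.

*Proof for $\gamma<1/2$.* For a large constant $A$, let $l_0$ be the least level with $\sum_{l\ge l_0}A\rho_l^2/\epsilon\le1$. Then $\rho_{l_0}^2\asymp\epsilon$ and $l_0<L$. For $l_0<l\le L$, put $\nu_l=A\rho_l^2/\epsilon$ and $u_l=S_lf-S_{l-1}f$. Put $\nu_{l_0}=1-\sum_{l_0<l\le L}\nu_l$ and $u_{l_0}=0$. Define
$$g_l(f)=S_{l_0}f+u_l/\nu_l.$$
These are densities with the required bounds, because $\|u_l/\nu_l\|_\infty\le C/A$.

Expand around $S_{l_0}f$. The constant and linear terms of $\sum_l\nu_lg_l(f)^{\otimes n}$ agree with those of $(S_Lf)^{\otimes n}$. Therefore
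$$\Big\|\sum_l\nu_lg_l(f)^{\otimes n}-f^{\otimes n}\Big\|_2\le C\Big(\epsilon+\rho_{l_0}^2+\sum_{l_0<l\le L}\rho_l^2/\nu_l\Big)\le CL\epsilon.$$

For each $l$, apply Lemma A.2 to $\Phi(f)=\nu_lg_l(f)^{\otimes n}$, with $N_T\asymp(\rho_l/\epsilon)^{4/(2\gamma+1)}$. Here $\tau=\tilde O(\nu_lN_T^{-\gamma}+\rho_l)$. Since $\nu_l\le C\rho_l^2/\epsilon$ and $N_T\ge c(\rho_l/\epsilon)^2$, the error is $\tilde O(\epsilon)$. The resulting atoms have $\tilde O(N_TN_l)$ coefficients in total, and
$$N_TN_l\le CN_l(N_L/N_l)^{4\gamma/(2\gamma+1)}\le CN_L.$$
Combining the levels with weights $\nu_l$ completes the proof. ∎

## APPENDIX B: PRIOR MASS AND THE UPPER BOUND

**Lemma B.1.** *Let $(\pi_i)$ be DP stick-breaking weights with fixed precision, let $w$ be a probability vector of length $N$, and let $0<\delta\le1/2$. Then $\pi_i\ge(1-\delta)w_i$ for all $i\le N$ with probability at least $\exp\{-CN\log(N/\delta)\}$.*

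*Proof.* With precision $\beta$, the density of $(\pi_1,\dots,\pi_N)$ is at least $\beta^N(1-\sum_{i\le N}\pi_i)^{\beta-1}$. Integrate over the box $0\le\pi_i-(1-\delta)w_i\le\delta/(2N)$, on which the remaining mass lies in $[\delta/2,\delta]$. ∎

**Lemma B.2.** *Let $k(x)\propto x^j(1-x)^{j'}$ be a density on $[0,1]$, with $j,j'$ nonnegative integers. For small $\delta$, some mixture of at most $C\log^C(1/\delta)$ normal densities is at least $(1-C\delta)k$ everywhere. Its means lie in $[-2,3]$ and its standard deviations in $[\delta^2,1]$.*

*Proof.* Let $M=A\sqrt{\log(1/\delta)}$ with $A$ large. Define
$$u_j(x)=\frac1{c_j}\int_\delta^3\mathsf N(x\mid\mu,\mu^2/M^2)\,\mu^j\,d\mu,\qquad c_j=\int_{1/2}^2\mathsf N(1\mid\mu,\mu^2/M^2)\,\mu^j\,d\mu.$$
Note that $c_j\to1$ as $M\to\infty$. By scaling, the part of $u_j(x)$ coming from $x/\mu\in[1/2,2]$ is at most $x^j1\{0<x\le6\}$, with equality on $[2\delta,3/2]$. The rest is at most $CMe^{-M^2/8}\log(1/\delta)\le\delta$.

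For complex $\mu$ with argument $\vartheta$, $|\vartheta|\le1/M$, and for real $x$,
$$\operatorname{Re}(x/\mu-1)^2\ge-\sin^2\vartheta/\cos2\vartheta.$$
The integrand is thus analytic and bounded by $CM/\delta$ in this sector for $\delta/2\le|\mu|\le4$. Split $[\delta,3]$ into $O(M\log(1/\delta))$ intervals with endpoint ratio at most $1+1/(8M)$. On each, the Taylor polynomial of degree $q$ has error at most $CM\delta^{-1}4^{-q}$, uniformly in $x$. Gauss–Legendre quadrature with $q=O(\log(1/\delta))$ nodes per interval then gives a positive combination $\tilde u_j$ of normals with $\|\tilde u_j-u_j\|_\infty\le\delta$ and $\int\tilde u_j\le C$.

The product $\tilde u_j(x+2\delta)\,\tilde u_{j'}(1+2\delta-x)$ is again a positive combination of normals, with parameters in the stated ranges. On $[0,1]$ it is within $C\delta$ of $x^j(1-x)^{j'}$. Its mass outside $[0,1]$ is at most $C\delta$, because it is bounded and one factor is at most $2\delta$ outside $[-2\delta,1+2\delta]$. Add $C\delta\,\mathsf N(x\mid0,1)$ and normalize. ∎

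*Proof of Theorem 1.* Take $\epsilon=\rho_L\asymp J^{-1/(2+\kappa)}$ and $\delta=1/J$. Let $\tilde p=\sum_kw_kg_k^{\otimes n}$ be given by Theorem A.1, and let $m_k$ count the nonzero coefficients of $g_k$.

Subdivide every dyadic cube that contains the supporting cube of a basis function used by $g_k$. This produces a partition into $O(Lm_k)$ cubes. On each, $g_k$ is a polynomial of coordinatewise degree at most $r$, with values in $[b/2,C]$.

The degree-$R$ Bernstein coefficients of a monomial differ from its values on the grid of mesh $1/R$ by $O(1/R)$. So, for a fixed large $R$, all these polynomials have positive tensor Bernstein coefficients. Each $g_k$ is therefore a mixture of $O(Lm_k)$ products of rescaled beta densities. By Lemma B.2, some mixture of $\tilde O(m_k)$ normal kernels is at least $(1-C\delta)g_k$. Its means lie in $[-2,3]^d$ and its scales in $[J^{-C},1]^d$.

If $|\mu'-\mu|\le\delta\sigma/4$ and $\sigma'/\sigma\in[1+\delta/4,1+\delta/2]$, then
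$$\inf_x\frac{\mathsf N(x\mid\mu',\sigma'^2)}{\mathsf N(x\mid\mu,\sigma^2)}=\frac\sigma{\sigma'}\exp\Big\{-\frac{(\mu-\mu')^2}{2(\sigma'^2-\sigma^2)}\Big\}\ge1-\delta.$$
A draw from $H$ falls in a product of such neighborhoods with probability at least $J^{-C}$. Lemma B.1 for the inner weights now gives
$$\Pi_0\{g\ge(1-C\delta)g_k\}\ge\exp\{-\tilde O(m_k)\}.$$

Multiply these probabilities over $k$ and apply Lemma B.1 to the outer weights. With prior probability at least $\exp\{-\tilde O(\epsilon^{-\kappa})\}$, we have $p_Q\ge(1-C/J)\tilde p$ everywhere. The marginal density of the data is consequently at least $\exp\{-\tilde O(\epsilon^{-\kappa})\}\,\tilde p^{\otimes J}$.

Since $\tilde p\ge(b/2)^n$ on $\mathcal X^n$, we have $\mathrm{KL}(p_{Q_0}\|\tilde p)\le C\|p_{Q_0}-\tilde p\|_2^2$. Thus
$$R_J(\Pi)=\tilde O(\epsilon^{-\kappa}/J+\epsilon^2)=\tilde O(J^{-2/(2+\kappa)}).\qquad∎$$

## APPENDIX C: THE LOWER BOUND

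For an array indexed by $\{1,\dots,D\}^4$, write $|\cdot|$ for the Euclidean norm. Write $\|\cdot\|_*$ for the norm whose unit ball is the convex hull of the tensor products of four unit vectors.

**Lemma C.1.** *There is $\delta_0>0$ such that, for every $D$, some array $\xi$ of signs has the following property. If $\|Y\|_*\le\delta_0D^{-1/2}$, and $X$ has at most $D^4/8$ entries exceeding $D^{-4}/2$ in absolute value, then*
$$|D^{-4}\xi-X-Y|\ge D^{-2}/8.$$

*Proof.* A union bound over nets of the four unit spheres shows that the unit ball of $\|\cdot\|_*$ has Gaussian width at most $C\sqrt D$. Sudakov's inequality states that a set of Gaussian width $w$ has a $u$-net of log cardinality at most $Cw^2/u^2$ (Ledoux and Talagrand 1991, thm. 3.18). The admissible arrays $Y$ therefore have a $D^{-2}/20$-net of log cardinality at most $C\delta_0^2D^4$. Choose $\delta_0$ to make this at most $D^4/16$.

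Fix a net point $Y_0$ and draw $\xi$ uniformly. By Hoeffding's inequality, $\xi_IY_{0,I}\le0$ for at least $D^4/4$ indices $I$, except with probability $e^{-D^4/8}$. Some $\xi$ has this property for every net point.

At least $D^4/8$ of those indices have $|X_I|\le D^{-4}/2$. Hence $|D^{-4}\xi-X-Y_0|\ge D^{-2}/(2\sqrt8)$. Subtracting the mesh proves the claim. ∎

*Proof of Theorem 2.* Discarding subjects decreases Kullback–Leibler divergence, so we take $n=4$. In view of (2), it suffices to prove that $R_J(\Pi)\ge cJ^{-2/(2+\kappa_0)}$, where $\kappa_0=2/(2\gamma+1)+2/(4\gamma+1)$.

*Step 1: The true law.* Let $D$ be a large power of 2, and put
$$K=D^4/16,\qquad P=\lfloor D^{(8\gamma+4)/(4\gamma+1)}\rfloor.$$
Fix a nonzero smooth bump of mean zero with compact support in the open unit cube.

In one half of $\mathcal X$, place $4D$ disjoint copies with side of order $D^{-1/d}$. Combine them by the rows of a Hadamard matrix and normalize. This gives orthonormal functions $\varphi_{q,i}$, for $q\le4$ and $i\le D$. They have mean zero, are bounded by $C$, and have Hölder norm at most $CD^\gamma$.

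In the other half, place $P$ disjoint copies with side of order $P^{-1/d}$, normalized to give orthonormal functions $\chi_j$. Their signed sums are bounded by $C\sqrt P$ and have Hölder norm at most $CP^{\gamma+1/2}$.

Put $a=c_0D^{-\gamma}$ and $z=c_0P^{-\gamma-1/2}$. Take $\xi$ from Lemma C.1, and let $\omega\in\{-1,1\}^P$ be chosen in Step 2. Let $Q_0$ be uniform on the $D^4$ densities
$$f_I=1+a\big(\xi_I\varphi_{1,i_1}+\varphi_{2,i_2}+\varphi_{3,i_3}+\varphi_{4,i_4}\big)+z\sum_j\omega_j\chi_j,\qquad I=(i_1,\dots,i_4).$$
These belong to $\mathcal F$ when $c_0\le1$ is small.

Put $\epsilon=c_1a^4D^{-2}$, where the small constant $c_1$ is fixed in Step 3. Then $\epsilon\le c_1z^2\sqrt P$ and $KP\asymp\epsilon^{-\kappa_0}$. Choose $D$ so that $KP\asymp J\epsilon^2$. Both $D$ and $P$ then grow like positive powers of $J$.

For any density $g$, define $x_q(g)\in\mathbb R^D$ and $y(g)\in\mathbb R^P$ by $x_{qi}=a^{-1}\int\varphi_{q,i}\,g$ and $y_j=\int\chi_jg$. Set
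$$V(g)=\frac{|y-z\omega|^2}{z^2P},\qquad W(g)=\sum_{q=1}^4\Big\{(|x_q|^2-1)^2+\sum_{i\ne i'}x_{qi}^2x_{qi'}^2\Big\},$$
$$M(Q)=\int x_1\otimes x_2\otimes x_3\otimes x_4\,dQ.$$
Under $Q_0$ we have $V=W=0$, and $M(Q_0)=D^{-4}\xi$.

*Step 2: The shared pattern is rare under the prior.* If $V(g)\le1/4$, then $\omega_jy_j\le0$ for at most $P/4$ indices. For fixed $g$, this holds for a fraction at most $e^{-P/8}$ of the sign vectors $\omega$.

By Definition 1(b), $|\eta|\le J^C$ except with probability $e^{-J}$. Let $m\ge1$ bound the dimension of $\eta$. The possible values of $\eta$ in this ball have a net of mesh $e^{-P/(64m)}$ and cardinality at most $e^{P/32}$. By averaging, some $\omega$ satisfies $\Pi_{\eta'}(V\le1/4)\le e^{-P/16}$ at every net point $\eta'$. Fix this $\omega$.

The function $\sqrt V$ is Lipschitz in $L^1$ with constant $C/z\le J^C$. Definition 1(c) and Markov's inequality therefore give
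$$\Pi_\eta(V\le1/16)\le e^{-P/16}+J^Ce^{-P/(64m)}\le e^{-c_2P}\qquad(|\eta|\le J^C)\tag{C.1}$$
for a constant $c_2>0$.

*Step 3: Constraints that the data enforce.* Let $h=\|\sqrt{p_Q}-\sqrt{p_{Q_0}}\|_2$. We have
$$p_Q-p_{Q_0}=2\sqrt{p_{Q_0}}\,(\sqrt{p_Q}-\sqrt{p_{Q_0}})+(\sqrt{p_Q}-\sqrt{p_{Q_0}})^2.$$
Every bounded function $k$ of four observations thus satisfies
$$\Big|\int k\,(p_Q-p_{Q_0})\Big|\le Ch\|k\|_{L^2(\mathcal X^4)}+h^2\|k\|_\infty.\tag{C.2}$$

Up to additive constants, $\int W\,dQ$, $\int V\,dQ$, and $\langle Z,M(Q)\rangle$ with $|Z|=1$ all have the form $\int kp_Q$. Orthonormality gives the following bounds on the corresponding $k$, up to constant factors.

| Functional | $L^2$ norm | Supremum norm |
|---|---|---|
| $\int W\,dQ$ | $D/a^4$ | $D^2/a^4$ |
| $\int V\,dQ$ | $1/(z^2\sqrt P)$ | $1/z^2$ |
| $\langle Z,M(Q)\rangle$ | $1/a^4$ | $D^2/a^4$ |

Since $\epsilon D^2\le1$ and $\epsilon\sqrt P\le1$, (C.2) shows that $h\le\epsilon$ implies
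$$\int W\,dQ\le Cc_1/D,\qquad\int V\,dQ\le Cc_1,\qquad|M(Q)-M(Q_0)|\le Cc_1D^{-2}.$$

Let $\delta>0$ be a small absolute constant, specified in Step 4. Consider the convex sets of laws $Q$ given by
$$\int W\,dQ\ge\frac\delta D,\qquad\int V\,dQ\ge\frac1{1024},\qquad\langle Z,M(Q)-M(Q_0)\rangle\ge\frac{D^{-2}}{16}.\tag{C.3}$$
Here $Z$ ranges over a $1/2$-net of the unit sphere with at most $5^{D^4}$ elements. Choose $c_1$ so small that $h>\epsilon$ on each of these sets. Let $\mathcal E$ be the complement of their union. On $\mathcal E$,
$$|M(Q)-D^{-4}\xi|<D^{-2}/8.\tag{C.4}$$

*Step 4: Laws in $\mathcal E$ have many atoms.* We claim that each $g$ has an array $E(g)$, with one entry equal to $\pm1$ and all others zero, such that
$$\|x_1\otimes x_2\otimes x_3\otimes x_4-E(g)\|_*\le C(\sqrt W+W).\tag{C.5}$$
If $W>1/4$, any such array works, because $\prod_q|x_q|\le C(1+W)$. If $W\le1/4$, then $|x_q|^2$ is within $\sqrt W$ of 1, and
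$$W\ge\sum_{i\ne i'}x_{qi}^2x_{qi'}^2\ge|x_q|^2\big(|x_q|^2-\max_ix_{qi}^2\big).$$
Each $x_q$ is therefore within $C\sqrt W$ of a signed coordinate vector. Replacing the four factors one at a time proves (C.5).

Let $Q=\sum_k\pi_k\delta_{g_k}\in\mathcal E$, with the weights in decreasing order. Write $M(Q)=X+Y$, where $X=\sum_k\pi_kE(g_k)$. By (C.5) and Jensen's inequality, $\|Y\|_*\le C\sqrt{\delta/D}$. Choose $\delta$ to make this at most $\delta_0D^{-1/2}$.

Suppose that $\sum_{k>K}\pi_k\le1/32$. The first $K$ atoms affect at most $D^4/16$ entries of $X$. The other entries have absolute sum at most $1/32$, so at most $D^4/16$ of them exceed $D^{-4}/2$ in absolute value. Lemma C.1 then contradicts (C.4). Hence $\sum_{k>K}\pi_k>1/32$.

By Markov's inequality, the atoms with $V>1/16$ have total weight less than $1/64$. So, on $\mathcal E$,
$$\sum_{k>K}\pi_k1\{V(g_k)\le1/16\}>1/64.\tag{C.6}$$

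*Step 5: The prior mass of $\mathcal E$.* Condition on the weights and on a value of $\eta$ covered by (C.1). After the weights are sorted, the atoms are still iid. For $k>K$ we have $K\pi_k\le1$. Convexity of the exponential and (C.1) give
$$\mathbb E\exp\Big[c_2KP\sum_{k>K}\pi_k1\{V(g_k)\le1/16\}\Big]\le\prod_{k>K}\big\{1+e^{-c_2P}K\pi_k(e^{c_2P}-1)\big\}\le e^K.$$
By (C.6) and Markov's inequality,
$$\Pi(\mathcal E)\le e^{K-c_2KP/64}+e^{-J}\le e^{-cKP}.$$

*Step 6: Conclusion.* The affinity of two nonnegative functions is $\int\sqrt{pq}$. We use a result of Le Cam and Birgé (Ghosal and van der Vaart 2017, app. D): if all densities in a convex set have affinity at most $\rho$ with $p$, then every mixture of their $J$-fold products has affinity at most $\rho^J$ with $p^{\otimes J}$.

Split the marginal density of the data according to $\mathcal E$ and the sets in (C.3). Affinity is subadditive, so the affinity of the marginal with $p_{Q_0}^{\otimes J}$ is at most
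$$\Pi(\mathcal E)^{1/2}+(5^{D^4}+2)\,e^{-J\epsilon^2/2}\le e^{-cJ\epsilon^2}.$$
Here we used $D^4=o(KP)$ and $KP\asymp J\epsilon^2$. Kullback–Leibler divergence is at least $-2$ times the log affinity. Therefore $R_J(\Pi)\ge c\epsilon^2\asymp J^{-2/(2+\kappa_0)}$. ∎

## APPENDIX D: THE TILTED BASELINE

The proof combines moment matching by exponential families (cf. Barron and Sheu 1991) with cubature from the convex hull of a random sample (cf. Hayakawa, Lyons, and Oberhauser 2023).

*Proof of Theorem 3.* We first show that, for small $\delta$ and all $f\in\mathcal F$ extended by zero,
$$\Pi_0(\|g-f\|_2\le\delta)\ge\exp(-\delta^{-C}).\tag{D.1}$$
Convolve $f$ with a normal of scale $\delta^C$ and discretize the means. This approximates $f$ within $\delta/2$ by a mixture of $\delta^{-C}$ kernels. By Lemma B.1 and the lower bound on $H$, the leading atoms and weights of $G$ match this mixture within any fixed power of $\delta$, with probability at least $\exp(-\delta^{-C})$. The normalized remainder is an independent draw from $\Pi_0$. By the moment condition on $H$, its $L^2$ norm is at most $C$ with probability at least $1/2$. This proves (D.1).

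*Choice of the tilt.* Fix $r\ge s$, choose $T$ with $N_T\asymp J^{d/(2s+d)}$, and put $\delta=J^{-2}$. Then $m=\dim U=\tilde O(N_T)$, and $\|t(g)\|_2\le J^C$ for every density $g$. Let $t_0$ be the projection of $p_{Q_0}$ onto $U$, and define
$$\nu=\int\Pi_0\big(\cdot\mid\|g-f\|_2\le\delta\big)\,Q_0(df).$$
By (A.2), (D.1), and convexity, there is $\tau=\tilde O(\rho_T)$ with $J^{-1/2}\le\tau\le1$ such that
$$\mathrm{KL}(\nu\|\Pi_0)\le J^C,\qquad\|\mathbb E_\nu t-t_0\|_2\le C\delta,\qquad\mathbb E_\nu\Delta\le\tau,\qquad\|p_{Q_0}-t_0\|_2\le\tau.$$
Choose a positive integer $\lambda\le J^C$ with $\lambda\tau\ge\mathrm{KL}(\nu\|\Pi_0)$.

Let $Z(\theta)$ be the normalizing constant in (3). Let $\theta$ maximize the strongly concave function
$$\langle\theta,t_0\rangle-\log Z(\theta)-\delta\|\theta\|_2^2/(2\lambda).$$
Writing $\mathbb E_\theta$ for expectation under $\Pi_\theta$, we have $t_0-\mathbb E_\theta t=\delta\theta/\lambda$. The Gibbs variational formula gives
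$$\langle\theta,\mathbb E_\nu t\rangle-2\lambda\tau\le\log Z(\theta)\le\langle\theta,\mathbb E_\theta t\rangle-\lambda\mathbb E_\theta\Delta.$$
With $u=\|\theta\|_2/\lambda$, this yields $\mathbb E_\theta\Delta+\delta u^2\le2\tau+C\delta u$. Consequently,
$$\mathbb E_\theta\Delta\le3\tau,\qquad\|\mathbb E_\theta t-t_0\|_2\le C/J,\qquad\|\theta\|_2\le J^C.$$

*Choice of the atoms.* Take $N=\lceil J^C\rceil$ independent draws from $\Pi_\theta$, with $C$ large. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ their average $t$ is within $C/J$ of $t_0$ and their average $\Delta$ is at most $12\tau$. By Carathéodory's theorem, a convex combination of $m+2$ of them has the same averages.

A union bound over subsets now shows that, with probability at least $N^{-(m+2)}/2$, a sample $g_1,\dots,g_{m+2}$ from $\Pi_\theta$ admits probability weights $w_k$ with
$$\Big\|\sum_kw_kt(g_k)-t_0\Big\|_2\le C/J,\qquad\sum_kw_k\Delta(g_k)\le12\tau.\tag{D.2}$$
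Then $\tilde p=\sum_kw_kg_k^{\otimes n}$ is within $C\tau$ of $p_{Q_0}$ in $L^2$. Its mass outside $\mathcal X^n$ is at most $C/J$, because the indicator of $\mathcal X^n$ lies in $U$. Since $p_{Q_0}\ge b^n$ on $\mathcal X^n$, the squared Hellinger distance between the two is at most $C\tau^2$.

*Prior mass.* If $\|\theta'-\theta\|_2\le J^{-C}$ with $C$ large, then $\Pi_{\theta'}\ge e^{-2}\Pi_\theta$. The chosen $r,T,\lambda$ and this ball for $\theta'$ have prior probability at least $\exp(-Cm\log J)$. Given these, consider three events.

1. The first $m+2$ atoms admit weights satisfying (D.2). This has probability at least $(2e^2N)^{-(m+2)}/2$.
2. The next atom is at least $c$ on $\mathcal X$. This has probability at least $c$, because the baseline dominates $\Pi_0/2$.
3. The first $m+3$ weights dominate $(1-1/J)$ times the vector $((1-1/J)w,\,1/J)$. By Lemma B.1, this has conditional probability at least $\exp(-Cm\log J)$.

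The event $\mathcal A$ on which all these requirements hold has prior probability at least $\exp(-Cm\log J)$. On $\mathcal A$, we have $p_Q\ge(1-2/J)\tilde p$ everywhere and $p_Q\ge c/J$ on $\mathcal X^n$. We now use the inequality
$$\mathrm{KL}(p\|q)\le C\{1+\log\sup(p/q)\}\,\|\sqrt p-\sqrt q\|_2^2$$
(Ghosal and van der Vaart 2017, app. B). It gives $\mathrm{KL}(p_{Q_0}\|p_Q)\le C\tau^2\log J$ on $\mathcal A$. Restricting the marginal density to $\mathcal A$ and applying Jensen's inequality,
$$R_J(\Pi)\le C(m/J+\tau^2)\log J=\tilde O(J^{-2s/(2s+d)}).\qquad∎$$
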